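\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{Optimal Uniform Convergence Rates for Series Estimators with a General Basis Under Weak Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We show that series least squares with $\beta$-mixing data attains the optimal uniform rate $(n/\log n)^{-p/(2p+d)}$ for every smoothness $p>0$, with no need for a locally supported basis. For sieves with bounded relative leverage and a subpolynomial Lebesgue constant, the estimator attains this rate if and only if the population projection does. With martingale difference errors of bounded conditional variance and $2+d/p$ moments, any algebraic mixing rate above $d/(2p)$ suffices; below that threshold no estimator attains the rate. Unbounded volatility and serial correlation are covered under stronger moment conditions. The results rest on a uniform linear expansion whose remainder is governed by the Lebesgue constant of the sieve, where earlier bounds had the square root of its dimension. This dependence is sharp up to logarithms.

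\medskip\noindent\textbf{JEL Classification:} C14, C22

\noindent\textbf{Keywords:} Series regression; Uniform convergence rates; Weak dependence; Lebesgue constant; Random matrices; Decoupling
\end{abstract}

\section{Introduction}

Consider $n$ weakly dependent observations from the model
\begin{equation}
Y_i=h_0(X_i)+\epsilon_i,\qquad E[\epsilon_i|X_i]=0,\qquad X_i\in\mathbb R^d .
\end{equation}
When $h_0$ has H\"older smoothness $p$, the minimax rate under sup-norm loss is $r_n=(n/\log n)^{-p/(2p+d)}$ \cite{Stone}. Chen and Christensen \cite[Theorem 2.1]{CC} proved that series least squares (LS) attains $r_n$ with splines or compactly supported wavelets. Their errors are martingale differences with bounded conditional variance and $2+d/p$ moments. Unless the data are i.i.d., they require $p>d/2$. If the mixing coefficients decay like $q^{-\gamma}$, they also require $\gamma>\max\{1,2d/(2p-d)\}$.

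Our main result, Theorem \ref{t:main}, contains that theorem and improves it in four respects.
\begin{enumerate}
\item \emph{The basis need not be local.} The $K$-dimensional sieve enters through the maximal length $\zeta$ of its orthonormal basis vector and its Lebesgue constant $\Lambda$. If $\zeta^2\lesssim K$ and $\Lambda=n^{o(1)}$, the estimator attains $r_n$ exactly when the population projection does.
\item \emph{Every $p>0$ is allowed.}
\item \emph{The mixing condition becomes $\gamma>d/(2p)$}, with the same moment condition. This exponent cannot be lowered.
\item \emph{The errors may have unbounded volatility or serial correlation.} Under exponential mixing, any moment of order above $2+d/p$ is then enough.
\end{enumerate}

The obstacle to such a result is the random inverse Gram matrix. With i.i.d.\ data one handles it by conditioning on the regressors. That fails when current errors affect future regressors, as in an autoregression. The Cauchy--Schwarz bound used instead loses a factor $\sqrt K$ and leads to the restriction $K\zeta^2\lesssim n$. We replace the factor $\sqrt K$ by $\Lambda$. We also show by example that $\Lambda$ is the correct factor, whatever its size between $1$ and $\sqrt K$. For trigonometric and power series, a suitably weighted $\Lambda$ is only logarithmic under the designs of Section \ref{s:sieves}.

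Uniform rates for i.i.d.\ data go back to Newey \cite{Newey} and de Jong \cite{deJong}. Optimal rates were obtained by Belloni, Chernozhukov, Chetverikov and Kato \cite{BCCK} for sieves with a bounded Lebesgue constant, and by Cattaneo, Farrell and Feng \cite{CFF} for local bases; the sup-norm stability of splines is due to Huang \cite{Huang}. For time series, the uniform results of Li and Liao \cite{LL}, Cattaneo, Masini and Underwood \cite{CMU}, and Luo and Zhou \cite{LZ} include distributional approximations, but need $K$ to grow more slowly than $\sqrt n$. We know of no earlier sharp uniform bound beyond that range for a general basis with predetermined regressors.

Several ideas in the proofs are borrowed. Comparing a fit with its leave-one-out version is the principle of algorithmic stability, and our argument was suggested by the bounds in \cite{FV,BKZ}. Separating one factor of a polynomial by random selection and interpolation is a form of one-block decoupling \cite{OZ}. Blocking and matrix Bernstein inequalities are used as in \cite{CC}. The bias behind Theorem \ref{t:lower} is the feedback bias that Mikusheva and S{\o}lvsten \cite{MS} study in linear models.

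Section \ref{s:rates} gives the expansion and the convergence rates, and Section \ref{s:lower} gives lower bounds. Section \ref{s:matrix} contains the random matrix result on which the upper bounds depend. Section \ref{s:sieves} verifies the conditions for particular sieves. All proofs are in Section \ref{s:proofs}.

\paragraph{Notation:} We write $\ell=\log n$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_{\ell^\infty}$ is the maximum norm or its induced matrix norm. The relation $a_n\lesssim b_n$ means $a_n=O(b_n)$, and $\asymp$ means that it holds in both directions. The coefficient $\beta(q)$ of a stationary sequence $\{W_i\}$ is the total variation distance between the joint law of $(W_i)_{i\le0}$ and $(W_i)_{i\ge q}$ and the product of their laws. ``With probability approaching one'' is abbreviated wpa1.

\section{Uniform Convergence Rates}\label{s:rates}

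\subsection{Estimator and basic assumptions}

We estimate $h_0$ on a set $\cD$ on which it is bounded, and $\|\cdot\|_\infty$ is the supremum over $\cD$. The sieve $B_K$ is the span of bounded functions $b=(b_{K1},\dots,b_{KK})'$ that vanish off $\cD$. Put $b_i=b(X_i)$. We assume that $E[b_ib_i']$ is nonsingular and normalize it to $I$. The estimator is
\[
\widehat h(x)=b(x)'\Big(\sum_{i=1}^n b_ib_i'\Big)^{-}\sum_{i=1}^n b_iY_i .
\]
It does not depend on the normalization when the matrix is invertible, which holds wpa1 in our upper bounds.

Let $\cK(x,y)=b(x)'b(y)$. The population projection is $P_Kh(x)=E[\cK(x,X_1)h(X_1)]$, and $u=h_0-P_Kh_0$ is its error on $\cD$. Choose a weight $w:\cD\to(0,1]$, which may depend on $n$, and define
\begin{equation}
\zeta=\sup_{x\in\cD}\frac{\|b(x)\|}{w(x)},\qquad
\Lambda=\sup_{x\in\cD}\frac{E[|\cK(x,X_1)|\,w(X_1)]}{w(x)},\qquad
\sigma_n=\zeta\sqrt{\frac{\log n}{n}} .
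\end{equation}
Off $\cD$ we set $u=0$ and $w=1$. The weight plays no part in the estimator. The usual choice is $w=1$, for which $\Lambda$ is the Lebesgue constant $\|P_K\|_\infty$. We always have $\zeta^2\ge K$ and $\Lambda\ge1$. If $b$ has no zeros in $\cD$, taking $w$ proportional to $\|b\|$ gives $\Lambda\le\sqrt K$.

\begin{assumption}\label{a:mix}
$\{(X_i,\epsilon_i)\}$ is strictly stationary with mixing coefficients $\beta(q)$.
\end{assumption}

\begin{assumption}\label{a:err}
(i) $E|\epsilon_i|^\nu<\infty$ for some $\nu>2$. (ii) There is a constant $\bar\sigma$ such that $E[(\sum_{i=1}^m g(X_i)\epsilon_i)^2]\le\bar\sigma^2mE[g(X_1)^2]$ for all $m$ and all $g\in B_K$.
\end{assumption}

\begin{assumption}\label{a:net}
The set $\{b(x)/w(x):x\in\cD\}$ contains a Euclidean $\frac12$-net $\cS$ with at most $n^C$ elements, for a constant $C$.
\end{assumption}

Martingale differences are understood relative to $\cF_{i-1}=\sigma(X_i,\epsilon_{i-1},X_{i-1},\dots)$. If $\sup_{x\in\cD}E[\epsilon_i^2|X_i=x]<\infty$, Assumption \ref{a:err}(ii) holds for martingale differences, and also for sequences with summable maximal correlations. It places no bound on $E[\epsilon_i^2|\cF_{i-1}]$, which is unbounded in GARCH models. Assumption \ref{a:net} holds if $\cD$ is bounded and splits into polynomially many pieces on which $b/w$ is H\"older continuous, with a fixed exponent and a constant polynomial in $n$.

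The function $h_0$ may change with $n$ in all our upper bounds, so they are uniform over H\"older balls.

\subsection{A general upper bound on uniform convergence rates}

We compare $\widehat h$ with its linear approximation
\[
\bar h(x)=P_Kh_0(x)+\frac1n\sum_{i=1}^n\cK(x,X_i)\{u(X_i)+\epsilon_i\}.
\]
Cut $\{1,\dots,n\}$ into consecutive \emph{blocks} $I_1,I_2,\dots$ of length $q=q_n$, the last possibly shorter. Define
\begin{gather*}
\rho_n=\sigma_n\sqrt q,\qquad s_n=\sigma_n+\rho_n\|u\|_\infty,\\
S_j=\frac1\zeta\sum_{i\in I_j}b_i\epsilon_i,\qquad
\tau(t)=\frac1n\sum_jE\big[\|S_j\|1\{\|S_j\|>t\}\big].
\end{gather*}

\begin{theorem}\label{t:exp}
Let Assumptions \ref{a:mix}--\ref{a:net} hold. Suppose that $n\beta(q)/q\to0$, that $\rho_n\le n^{-c}$ for some $c>0$, and that $\Lambda\rho_n^2\lesssim1$. Then for any $t=t_n\in(0,1/\sigma_n]$,
\begin{align}
\|(\bar h-P_Kh_0)/w\|_\infty&=O_p\big(s_n+\zeta^2\tau(t)\big),\label{e:lin}\\
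\|(\widehat h-\bar h)/w\|_\infty&=O_p\big(\Lambda\{\zeta^2t/n+\rho_ns_n\}+\rho_n\zeta^2\tau(t)\big).\label{e:rem}
\end{align}
\end{theorem}

Since $w\le1$, these bounds also hold without the weight. Their simplest case is the following.

\begin{corollary}\label{c:bdd}
Let Assumptions \ref{a:mix}--\ref{a:net} hold with bounded errors and exponential mixing. Suppose that $\zeta^2\le n^{1-c}$ for some $c>0$, that $\Lambda\zeta^2\ell^2\lesssim n$, and that $\|u\|_\infty\lesssim\ell^{-1/2}$. Then
\[
\|\widehat h-\bar h\|_\infty=O_p\big(\Lambda\zeta^2(\log n)^{3/2}/n\big).
\]
In particular, $\|\widehat h-P_Kh_0\|_\infty=O_p(\sigma_n)$ if $\Lambda^2\zeta^2(\log n)^2\lesssim n$.
\end{corollary}

For heavy tails and algebraic mixing we use the next assumption, in which $\alpha\in(0,1)$ measures the growth of the sieve. Exponential mixing allows $\gamma$ to be arbitrarily large.

\begin{assumption}\label{a:rate}
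$\Lambda=n^{o(1)}$, $\zeta^2\lesssim(n/\log n)^\alpha$, $\beta(q)\lesssim q^{-\gamma}$ for some $\gamma>0$, and one of the following holds:
\begin{itemize}
\item[(a)] the errors are martingale differences with $E[\epsilon_i^2|\cF_{i-1}]\le\bar\sigma^2$, $\alpha\le1-\frac2\nu$ and $\alpha<\frac\gamma{1+\gamma}$;
\item[(b)] the errors are martingale differences and $\alpha<(1-\frac2\nu)\frac\gamma{1+\gamma}$;
\item[(c)] $\alpha<1-\frac2\nu-\frac{2(\nu-1)}{\nu(1+\gamma)}$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{t:gen}
Let Assumptions \ref{a:mix}--\ref{a:rate} hold. Then for some $\eta>0$,
\begin{align*}
\|(\widehat h-\bar h)/w\|_\infty&=O_p\big(n^{-\eta}(\sigma_n+\|u\|_\infty)\big),\\
\|(\widehat h-P_Kh_0)/w\|_\infty&=O_p\big(\sigma_n+n^{-\eta}\|u\|_\infty\big).
\end{align*}
Consequently,
\begin{equation}\label{e:gen}
\|\widehat h-h_0\|_\infty=(1+o_p(1))\,\|h_0-P_Kh_0\|_\infty+O_p\big(\zeta\sqrt{(\log n)/n}\big).
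\end{equation}
\end{theorem}

The bias in \eqref{e:gen} is that of the population projection, with constant one. No bound on the sup norm of the empirical projection is needed.

\subsection{Attainability of optimal uniform convergence rates}

Now take $\cD=[0,1]^d$ and $\alpha=d/(2p+d)$. The two inequalities in Assumption \ref{a:rate}(a) become
\begin{equation}
\nu\ge2+d/p\qquad\text{and}\qquad\gamma>d/(2p).
\end{equation}
Under exponential mixing, the inequalities in (b) and (c) both reduce to $\nu>2+d/p$.

\begin{theorem}\label{t:main}
Let $p>0$, $K\asymp(n/\log n)^{d/(2p+d)}$ and $\zeta^2\lesssim K$. Let Assumptions \ref{a:mix}--\ref{a:rate} hold with $\alpha=d/(2p+d)$.
\begin{itemize}
\item[(1)] We have
\[
\|\widehat h-h_0\|_\infty=O_p\big((n/\log n)^{-p/(2p+d)}\big)
\]
if and only if $\|h_0-P_Kh_0\|_\infty\lesssim K^{-p/d}$.
\item[(2)] In particular, the rate is attained whenever $\|P_K\|_\infty\lesssim1$ and $\inf_{h\in B_K}\|h_0-h\|_\infty\lesssim K^{-p/d}$.
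\item[(3)] For the spline and wavelet sieves of Lemma \ref{l:sieves}(a), in case (a) of Assumption \ref{a:rate}, parts (1) and (2) remain true when stationarity and mixing are imposed on $\{X_i\}$ alone and $\sup_iE|\epsilon_i|^\nu<\infty$.
\end{itemize}
\end{theorem}

Splines and wavelets of sufficiently high order satisfy both conditions in (2) when $h_0$ has H\"older smoothness $p$. Hence part (3) contains Theorem 2.1 of \cite{CC}. For example, when $p=d$ it lowers the requirement $\gamma>2$ to $\gamma>1/2$. When $p\le d/2$, the earlier theorem covers no dependent data.

\medskip
\textbf{Discussion of closely related results.} For a general basis, Lemma 2.3 of \cite{CC} bounds the variance term by $\sigma_n$ when $K\zeta^2q\lesssim n$. Their Remark 2.5 and Lemma 2.4 bound the bias by $\zeta$ times the best approximation error. Theorem \ref{t:gen} removes the factor $K$ from the first statement, up to an arbitrarily small power of $n$, and replaces the second by the population bias.

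Luo and Zhou \cite[Proposition 3.2]{LZ} treat general sieve M-estimators under functional dependence. For LS with $\zeta^2\lesssim K$, their remainder is $K(\log n)^4/n$ in Euclidean norm. This gives $K^{3/2}/n$ in sup norm up to logarithms, against $\Lambda K/n$ in Corollary \ref{c:bdd}.

There is also a gain for i.i.d.\ data. The uniform linearization in \cite{BCCK} has a remainder containing $\sqrt K$ times the approximation error, which at the optimal $K$ is not negligible when $p<d/4$. Finally, \cite{Pert} obtains the optimal rate for polynomial sieves by adding a Sobolev penalty; our results concern the unpenalized estimator.

\section{Lower bounds}\label{s:lower}

We first show that the Lebesgue constant belongs in the remainder.

\begin{theorem}\label{t:lower}
There is a stationary, exponentially $\beta$-mixing model with $h_0=0$, $X_i$ uniform on $[0,1]$ and martingale difference errors $\epsilon_i=\pm1$ that has the following property. Let $K\to\infty$, $K\le n^{1-c}$ for some $c>0$, and $1\le L\le\sqrt K$. Then there are sieves satisfying Assumption \ref{a:net} with $w=1$, $\zeta^2\asymp K$ and $\Lambda\asymp L$, for which
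\[
\widehat h(0)-\bar h(0)=-(1+o_p(1))\,LK/n .
\]
If $L^2K/(n\log n)\to\infty$, then $\|\widehat h-h_0\|_\infty/\sigma_n\to\infty$ in probability.
\end{theorem}

Thus both the remainder and the final growth condition in Corollary \ref{c:bdd} are sharp up to logarithms. The case $L=\sqrt K$ shows that the restriction $K^2\lesssim n$ of \cite{CC} is essentially necessary if nothing is assumed about $\Lambda$. For i.i.d.\ data, by contrast, the variance term needs no condition on $\Lambda$ \cite[Lemma 2.3]{CC}.

\begin{theorem}\label{t:mixlower}
Let $0<\gamma<d/(2p)$. There are stationary regressors on $[0,1]^d$, with $\beta(q)\lesssim q^{-\gamma}$ and a density bounded away from zero and infinity, for which no estimator has sup-norm error $O_p(r_n)$ uniformly over the unit H\"older ball. This holds for any i.i.d.\ errors independent of the regressors.
\end{theorem}

We do not settle the endpoint $\gamma=d/(2p)$, and we do not claim that cases (b) and (c) of Assumption \ref{a:rate} are sharp.

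\section{Useful results on random matrices}\label{s:matrix}

Let $\Delta=n^{-1}\sum_{i=1}^n(b_ib_i'-I)$, and give $\mathbb R^K$ the norm $|\theta|_*=\|b'\theta/w\|_\infty$. Since $\|\theta\|$ is the $L^2(X)$ norm of $b'\theta$, Assumption \ref{a:net} gives
\begin{equation}\label{e:norms}
\|\theta\|\le|\theta|_*\le\zeta\|\theta\|,\qquad |\theta|_*\le2\max_{a\in\cS}|a'\theta| .
\end{equation}
The next theorem bounds powers of $\Delta$ applied to a vector computed from the same data.

\begin{theorem}\label{t:matrix}
Let $\{W_i\}$ be strictly stationary with mixing coefficients $\beta(q)$, and let $X_i$ be a component of $W_i$. Let Assumption \ref{a:net} hold, with $n\beta(q)/q\to0$, $\rho_n\le1$ and $\Lambda\rho_n^2\lesssim1$. Let $z_j\in\mathbb R^K$ be a centered function of $(W_i)_{i\in I_j}$. Suppose that, for nonrandom $\lambda$ and $V$ which may depend on $n$,
\[
\zeta\|z_j\|\le\lambda,\qquad \max_{a\in\cS}\sum_jE[(a'z_j)^2]\le V .
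\]
Put $z=\sum_jz_j$ and $s=\sqrt{V\ell}+\lambda\ell$. Then $\|\Delta\|=O_p(\rho_n)$, $|z|_*=O_p(s)$, and for each fixed $k\ge1$,
\begin{equation}\label{e:power}
|\Delta^kz|_*=O_p\big(\Lambda(\lambda+\rho_ns)\big).
\end{equation}
\end{theorem}

The bound on $\|\Delta\|$ is essentially Lemma 2.2 of \cite{CC}, and the bound on $z$ is standard. The new assertion is \eqref{e:power}.

\section{Sup-norm stability of the $L^2(X)$ projection}\label{s:sieves}

\begin{lemma}\label{l:sieves}
Let $\cD=[0,1]^d$ and $2\le K\le n$, and let the density $f$ of $X_i$ be bounded away from zero and infinity on $\cD$. Assumption \ref{a:net} holds in each of the following cases, where $w=1$ except in (c).
\begin{itemize}
\item[(a)] For tensor B-splines of fixed order with bounded mesh ratio, or tensor Cohen--Daubechies--Vial wavelets, $\zeta^2\lesssim K$ and $\Lambda\lesssim1$. Moreover, $|\Delta\theta|_*\le C\|\Delta\||\theta|_*$ for all $\theta$, with $C$ a nonrandom constant.
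\item[(b)] For trigonometric polynomials with frequencies in $\{-J,\dots,J\}^d$, $\zeta^2\lesssim K$. If the periodic extension of $f|_\cD$ has H\"older smoothness above $2d$, then $\Lambda\lesssim(\log K)^C$. One may take $C=d$ when $f$ is constant.
\item[(c)] For tensor power series and $f=1$, there is a weight $w$ with $\zeta\lesssim K$ and $\Lambda\lesssim(\log K)^d$.
\end{itemize}
\end{lemma}

To illustrate, suppose that $f=1$ and that Assumptions \ref{a:mix} and \ref{a:err} hold with exponential mixing.

\paragraph{Trigonometric series.} For periodic $h_0$ of smoothness $p$, Jackson's theorem gives $\|u\|_\infty\lesssim(\log K)^dK^{-p/d}$. If $\nu>2+d/p$ and $K\asymp(n\ell^{2d-1})^{d/(2p+d)}$, then \eqref{e:gen} yields
\[
\|\widehat h-h_0\|_\infty=O_p\big(r_n(\log n)^{d^2/(2p+d)}\big)\qquad\text{for every }p>0 .
\]
The general bias bound in \cite{CC} is $K^{1/2-p/d}$ here, which does not tend to zero when $p\le d/2$. By Theorem \ref{t:main}, the rate $r_n$ itself is attained whenever the Fourier partial sums of $h_0$ converge uniformly at rate $K^{-p/d}$.

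\paragraph{Power series.} With enough moments, \eqref{e:gen} holds for $K\le n^{1/2-c}$, for any $c>0$. The condition $K\zeta^2\lesssim n$ stops at $K=n^{1/3}$.

\section{Proofs}\label{s:proofs}

The proofs for Sections \ref{s:matrix} and \ref{s:sieves} do not use the results of Sections \ref{s:rates} and \ref{s:lower}. We rely on four published tools.

\begin{itemize}
\item[(T1)] \emph{Blocking} \cite{Yu}. Take $m$ successive sets of time indices, separated by gaps of at least $q$. The joint law of the corresponding observations is within $(m-1)\beta(q)$, in total variation, of the product of the $m$ marginal laws.
\item[(T2)] \emph{Bernstein's inequality} \cite{Tropp}. Let $U_j$ be independent centered symmetric $K\times K$ matrices, or scalars, with $\|U_j\|\le R$ and $\|\sum EU_j^2\|\le V$. Then $P(\|\sum U_j\|>y)\le2K\exp\{-y^2/(2V+2Ry/3)\}$.
\item[(T3)] \emph{Burkholder--Rosenthal inequality} \cite[Theorem 4.1]{Pinelis}. For martingale differences $d_i$ in a Euclidean space and $m\ge2$,
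\[
E\Big\|\sum d_i\Big\|^m\le C_m\Big\{E\Big(\sum E[\|d_i\|^2|\cF_{i-1}]\Big)^{m/2}+\sum E\|d_i\|^m\Big\},
\]
with $C_m$ independent of the dimension.
\item[(T4)] \emph{Freedman's inequality} \cite{Freedman}. A real martingale $M$ starting at zero, with increments bounded by $R$, satisfies $P(|M_n|\ge y,\ \langle M\rangle_n\le V)\le2\exp\{-y^2/(2V+2Ry)\}$.
\end{itemize}

\subsection{Proofs for Section \ref{s:rates}}

Throughout this subsection, let $y=n^{-1}\sum_ib_i\{u(X_i)+\epsilon_i\}$. Then $\bar h-P_Kh_0=b'y$, and $\widehat h-P_Kh_0=b'(I+\Delta)^{-1}y$ whenever $\|\Delta\|<1$.

\begin{proof}[Proof of Theorem \ref{t:exp}]
Put $\widetilde S_j=S_j1\{\|S_j\|\le t\}$ and
\[
z_j=\frac1n\sum_{i\in I_j}b_iu(X_i)+\frac\zeta n(\widetilde S_j-E\widetilde S_j).
\]
These vectors are centered because $E[b_iu(X_i)]=0$. For $a\in\cS$ we have $E(a'b_i)^2=\|a\|^2\le\zeta^2$. Assumption \ref{a:err}(ii) therefore gives $\mathrm{Var}(a'\widetilde S_j)\le E(a'S_j)^2\le\bar\sigma^2|I_j|$. Hence Theorem \ref{t:matrix} applies with
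\[
\lambda=\zeta^2(q\|u\|_\infty+2t)/n,\qquad V=2\zeta^2(q\|u\|_\infty^2+\bar\sigma^2)/n .
\]
Since $t\le1/\sigma_n$ and $\rho_n\le1$, we have $s\lesssim s_n$ and $\lambda\le2\zeta^2t/n+\rho_ns_n$. Since $ES_j=0$, we also have $E\|y-z\|\le2\zeta\tau(t)$. With \eqref{e:norms} this proves \eqref{e:lin}.

The condition $\rho_n\le n^{-c}$ implies $\zeta^2\le n$, so $\zeta\rho_n^{k_0}\le1$ for a fixed integer $k_0$. Wpa1 we have $\|\Delta\|\le1/2$, and then
\[
(I+\Delta)^{-1}y-y=\sum_{k=1}^{k_0}(-\Delta)^kz+(-\Delta)^{k_0+1}(I+\Delta)^{-1}z-\Delta(I+\Delta)^{-1}(y-z).
\]
We bound the three terms in the norm $|\cdot|_*$. The first is $O_p(\Lambda\{\zeta^2t/n+\rho_ns_n\})$ by \eqref{e:power}. The second is at most $2\zeta\|\Delta\|^{k_0+1}|z|_*=O_p(\rho_ns_n)$. The third is at most $2\zeta\|\Delta\|\|y-z\|=O_p(\rho_n\zeta^2\tau(t))$. This proves \eqref{e:rem}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:bdd}]
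Take $q$ to be a large multiple of $\ell$, and $t$ to be $q$ times a bound on $|\epsilon_i|$. Then $\tau(t)=0$, $\rho_n\asymp\zeta\ell/\sqrt n$ and $s_n\asymp\sigma_n$. Apply Theorem \ref{t:exp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gen}]
Take $q=\lceil n^{1/(1+\gamma)}\ell\rceil$, so that $n\beta(q)/q\to0$. Each case of Assumption \ref{a:rate} implies $\alpha<\gamma/(1+\gamma)$. Hence $\rho_n\le n^{-c}$ for some $c>0$ and all large $n$, and $\Lambda\rho_n^2\to0$. We use $t=\kappa/\sigma_n$ with $\kappa\in\{1,n^{-c/\nu}\}$. For both values, $t\le n$ and $\sqrt q/t=\rho_n/\kappa\le n^{-c/2}$.

We claim that
\begin{equation}\label{e:tau}
\tau(t)\lesssim q^\chi t^{1-\nu},
\end{equation}
where $\chi=0$ in case (a), $\chi=\nu/2-1$ in case (b), and $\chi=\nu-1$ in case (c).

In case (c), Minkowski's inequality gives $E\|S_j\|^\nu\lesssim|I_j|^\nu$. In case (b), (T3) and Jensen's inequality give $E\|S_j\|^\nu\lesssim|I_j|^{\nu/2}$. In both cases \eqref{e:tau} follows from $\tau(t)\le n^{-1}t^{1-\nu}\sum_jE\|S_j\|^\nu$.

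In case (a), define
\begin{equation}\label{e:trunc}
e_i=\epsilon_i1\{|\epsilon_i|\le t\}-E[\epsilon_i1\{|\epsilon_i|\le t\}|\cF_{i-1}]
\end{equation}
and $U_j=\zeta^{-1}\sum_{i\in I_j}b_ie_i$. Then $E|\epsilon_i-e_i|\lesssim t^{1-\nu}$. For fixed $m\ge\nu$, (T3) gives $E\|U_j\|^m\lesssim|I_j|(q^{m/2}+t^{m-\nu})$. Either $\|S_j\|\le2\|S_j-U_j\|$ or $\|S_j\|\le2\|U_j\|$, so
\[
\|S_j\|1\{\|S_j\|>t\}\le2\|S_j-U_j\|+2^mt^{1-m}\|U_j\|^m .
\]
It follows that $\tau(t)\lesssim t^{1-\nu}\{1+t^\nu(\sqrt q/t)^m\}$. Taking $m\ge2\nu/c$ proves \eqref{e:tau}.

Next,
\begin{equation}\label{e:balance}
q^\chi\zeta^2\sigma_n^{\nu-2}\lesssim q^\chi(n/\ell)^{(\nu\alpha-\nu+2)/2}\lesssim1 .
\end{equation}
Indeed, $\nu\alpha-\nu+2\le0$ in case (a), and the inequalities in (b) and (c) say that $\chi/(1+\gamma)+(\nu\alpha-\nu+2)/2<0$. Combining \eqref{e:tau} and \eqref{e:balance} gives $\zeta^2\tau(\kappa/\sigma_n)\lesssim\kappa^{1-\nu}\sigma_n$.

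With $\kappa=1$, the bound \eqref{e:lin} is $O_p(s_n)$. With $\kappa=n^{-c/\nu}$, we have $\zeta^2t/n\le\kappa\sigma_n$ and $\rho_n\kappa^{1-\nu}\le\kappa$, so the bound \eqref{e:rem} is $O_p(\Lambda n^{-c/\nu}s_n)$. Since $\Lambda=n^{o(1)}$ and $s_n\le\sigma_n+n^{-c}\|u\|_\infty$, the first two assertions hold with $\eta=c/(2\nu)$. The triangle inequality gives \eqref{e:gen}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Here $\sigma_n\asymp K^{-p/d}\asymp r_n$, so part (1) follows from \eqref{e:gen}. Part (2) follows from $\|u\|_\infty\le(1+\|P_K\|_\infty)\inf_{h\in B_K}\|h_0-h\|_\infty$.

For part (3), take $w=1$ and choose $q$ as in the previous proof. Apply Theorem \ref{t:matrix} with $W_i=X_i$ and $z_j=n^{-1}\sum_{i\in I_j}b_iu(X_i)$. This gives $\|\Delta\|=o_p(1)$ and $|n^{-1}\sum_ib_iu(X_i)|_*=O_p(\rho_n\|u\|_\infty)$.

We treat the errors as in \cite{CC}. Use \eqref{e:trunc} with $t=1/\sigma_n$. By \eqref{e:balance},
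\[
E\Big|\frac1n\sum_ib_i(\epsilon_i-e_i)\Big|_*\lesssim\zeta^2t^{1-\nu}\lesssim\sigma_n .
\]
For $a\in\cS$, the martingale $n^{-1}\sum_ia'b_ie_i$ has increments at most $2\sigma_n/\ell$. On $\{\|\Delta\|\le1\}$ its predictable variation is at most $2\bar\sigma^2\sigma_n^2/\ell$. Thus (T4) and a union bound over $\cS$ give $|n^{-1}\sum_ib_ie_i|_*=O_p(\sigma_n)$.

We have shown that $|y|_*=O_p(s_n)$. By Lemma \ref{l:sieves}(a), $|(I+\Delta)^{-1}y|_*\le2|y|_*$ wpa1. So \eqref{e:gen} holds again, and parts (1) and (2) follow from it.
\end{proof}

\subsection{Proofs for Section \ref{s:lower}}

\begin{proof}[Proof of Theorem \ref{t:lower}]
\emph{The model.} Let the $\epsilon_i$ be independent fair signs. Set $X_{i+1}=X_i$ if $\epsilon_i=1$, and otherwise draw $X_{i+1}$ afresh from the uniform law. The stationary version has uniform marginals, and $\epsilon_i$ is independent of $\cF_{i-1}$. The process regenerates after every negative sign, so $\beta(q)\le2^{1-q}$.

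\emph{The sieve.} Let $\delta=n^{-2}$ and $Q_0=[0,\delta)$. Divide the rest of $[0,1]$ into equal intervals $Q_1,\dots,Q_K$. The sieve consists of the functions equal to $\theta_k$ on $Q_k$ for $k\ge1$ and to $LK^{-1}\sum_k\theta_k$ on $Q_0$. Let $g_0$ be the member with all $\theta_k=1$. It is orthogonal to the members with $\sum_k\theta_k=0$, and its squared norm is $\omega=1-\delta+\delta L^2=1+O(1/n)$. Therefore
\[
\cK(x,y)=\frac{g_0(x)g_0(y)}\omega+\frac{1\{x,y\notin Q_0\}}{1-\delta}\Big(K\sum_{k=1}^K1\{x,y\in Q_k\}-1\Big).
\]
This gives $\zeta^2\asymp K$ and $\Lambda\asymp L$. Assumption \ref{a:net} holds because $b$ takes $K+1$ values.

\emph{The estimator.} Wpa1 no observation falls in $Q_0$, and we work on that event. Let $N=n/K$. Let $N_k$ be the number of observations in $Q_k$, and $M_k$ the sum of their errors. When all $N_k>0$,
\[
\widehat h(0)=\frac LK\sum_k\frac{M_k}{N_k},\qquad
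\bar h(0)=\frac L{\omega n}\sum_i\epsilon_i=\frac LK\sum_k\frac{M_k}N+O(L/n).
\]

Split the sample into runs, each ending at a negative sign or at time $n$. Let run $j$ have length $n_j$, error sum $m_j$ and cell $c_j$. The runs come from a renewal process whose lengths are geometric with mean $2$ and variance $2$, and $m_j=n_j-2$ for complete runs. Hence
\[
\sum_jm_jn_j=(1+o_p(1))n,\qquad\sum_j(m_j^2+n_j^2)=O_p(n),\qquad\max_jn_j=O_p(\ell).
\]
Given the signs and the event above, the $c_j$ are independent and uniform on $\{1,\dots,K\}$. As $\sum_jm_j=O_p(\sqrt n)$ and $N\ge n^c$, Bernstein's inequality gives $\max_k(|M_k|+|N_k-N|)=O_p(\sqrt{N\ell})$. Thus, uniformly in $k$,
\[
\frac{M_k}{N_k}=\frac{M_k}N-\frac{M_k(N_k-N)}{N^2}+O_p\big((\ell/N)^{3/2}\big),
\]
and the last term is $o_p(1/N)$. Moreover,
\[
\sum_kM_k(N_k-N)=\sum_{j,j'}m_jn_{j'}\big(1\{c_j=c_{j'}\}-1/K\big).
\]
The terms with $j=j'$ sum to $(1+o_p(1))n$. The bracketed variables for distinct unordered pairs $j\ne j'$ are conditionally centered and uncorrelated. So the remaining sum has conditional second moment at most $2K^{-1}\sum_jm_j^2\sum_jn_j^2=o_p(n^2)$.

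It follows that $\widehat h(0)-\bar h(0)=-(1+o_p(1))Ln/(KN^2)$, which is the first assertion. The second follows because $\bar h(0)=O_p(L/\sqrt n)=O_p(\sigma_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:mixlower}]
We use rare long sojourns, in the spirit of \cite{DMR}. For $k\ge1$ let $\{\xi_i^{(k)}\}$ be independent stationary chains on $\{0,1\}$. At each step, chain $k$ is redrawn from the Bernoulli$(2^{-k})$ law with probability $2^{-k/\gamma}$, and is otherwise unchanged. Let $J_i$ be the largest $k$ with $\xi_i^{(k)}=1$, or $0$ if there is none. Then $P(J_i=k)=2^{-k}\prod_{l>k}(1-2^{-l})\asymp2^{-k}$.

Let $C_k=[0,2^{-k/d}]^d$. Draw $X_i$ uniformly from $C_{J_i}\setminus C_{J_i+1}$, using independent randomization. Its density is bounded away from zero and infinity. Mixing coefficients are subadditive over independent processes, so
\[
\beta(q)\le\sum_{k\ge1}2^{1-k}\exp(-q2^{-k/\gamma})\lesssim q^{-\gamma}.
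\]

Choose $\alpha'$ with $\gamma/(1+\gamma)<\alpha'<d/(2p+d)$, and $k=k_n$ with $2^k\asymp n^{\alpha'}$. The probability that the sample visits $C_k$ is at most $\sum_{l\ge k}2^{-l}(1+n2^{-l/\gamma})=o(1)$. The unit H\"older ball contains a bump supported in $C_k$ with height $H_n\asymp n^{-\alpha'p/d}$, and $H_n/r_n\to\infty$. This bump and the zero function produce the same data wpa1. Under one of them, any estimator therefore errs by at least $H_n/2$ with probability at least $1/2-o(1)$.
\end{proof}

\subsection{Proofs for Section \ref{s:matrix}}

\begin{proof}[Proof of Theorem \ref{t:matrix}]
Write $\rho=\rho_n$ and $\delta=\lambda+\rho s$, and note that $K\le\zeta^2\le n$. Fix $k\ge0$; constants may depend on $k$. For a union of blocks $A$, define
\[
\Delta_A=\frac1n\sum_{i\in A}(b_ib_i'-I),\qquad z_A=\sum_{j:I_j\subseteq A}z_j,\qquad T_l(A)=\Delta_A^lz_A .
\]

\emph{Step 1: reduction to independent groups.} Color the blocks cyclically with $k+2$ colors. For a set $\mathcal C$ of colors, let $A_{\mathcal C}$ be the union of the blocks whose color is not in $\mathcal C$. Then
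\begin{equation}\label{e:ie}
\sum_{\mathcal C}(-1)^{|\mathcal C|}\,T_k(A_{\mathcal C})=0 .
\end{equation}
To see this, expand $T_k$ as a sum over $(k+1)$-tuples of blocks. A tuple appears in $T_k(A_{\mathcal C})$ exactly when $\mathcal C$ is a subset of the colors it does not use. That set is nonempty, so the signs cancel.

Since $T_k(A_\emptyset)=\Delta^kz$, it suffices to bound $T_k(A_{\mathcal C})$ for each of the finitely many nonempty $\mathcal C$. The blocks of one color in $\mathcal C$ cut $A_{\mathcal C}$ into \emph{groups} of at most $k+1$ blocks, separated by gaps of at least $q$. By (T1), making the groups independent changes every probability by at most $n\beta(q)/q=o(1)$. The same reduction with two colors applies to $\Delta$.

From now on the groups are independent. The letter $G$ denotes a group, and $A$ denotes any nonrandom union of groups.

\emph{Step 2: basic estimates.} Write $U\prec c$ if, for each fixed $D\ge1$, the $L^{D\ell}$ norm of $U$ is at most $C_Dc$. The constant must be uniform in $n$ and in all other indices, including $A$. Such bounds can be added and multiplied. They are preserved by averages, and by maxima over polynomially many variables. Integrating the tail in (T2) gives $\|\sum U_j\|\prec\sqrt{V\ell}+R\ell$, with $V$ and $R$ as defined there.

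The matrix $H_G=n^{-1}\sum_{i\in G}b_ib_i'$ is positive semidefinite with norm at most $R=(k+1)q\zeta^2/n$. So $\|\Delta_G\|\le R$ and $\sum_GE\Delta_G^2\le\sum_GEH_G^2\le RI$. Also, for $a\in\cS$, we have $|a'z_G|\le(k+1)\lambda$ and $\sum_GE(a'z_G)^2\le(k+1)V$. Hence
\begin{equation}\label{e:basic}
\|\Delta_A\|\prec\rho,\qquad|T_0(A)|_*\prec s .
\end{equation}
This proves the first two assertions of the theorem.

Let $a\in\cS$, and let $g$ be a nonrandom function with $|g|\le|a'b|$. The variables $n^{-1}\sum_{i\in G}g(X_i)$ are bounded by $R$, and their second moments sum to at most $R$. Thus $n^{-1}\sum_{i\in A}\{g(X_i)-Eg(X_i)\}\prec\rho$. Apply this to $g=(a'b)(b'\theta)/|\theta|_*$, and then to $g=|a'b|w$, whose mean is at most $\Lambda$. We obtain
\begin{gather}
|\Delta_A\theta|_*\prec\rho|\theta|_*\quad\text{for nonrandom }\theta,\label{e:fixed}\\
\widehat\Lambda_A:=\max_{a\in\cS}\frac1n\sum_{i\in A}|a'b_i|w(X_i)\prec\Lambda .\label{e:emp}
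\end{gather}

Two further bounds hold for all vectors, random or not. They follow from \eqref{e:norms} and the inequalities $|b_i'\theta|\le w(X_i)|\theta|_*$ and $|a'\theta|\le|\theta|_*$:
\begin{gather}
\Big|\sum_{G\subseteq A}\Delta_G\theta_G\Big|_*\le2(\widehat\Lambda_A+1)\max_G|\theta_G|_*,\label{e:sum}\\
\zeta\|\Delta_G\theta\|\le2R|\theta|_*\lesssim\rho^2|\theta|_* .\label{e:one}
\end{gather}

We now prove by induction that $|T_l(A)|_*\prec\Lambda\delta$ for $1\le l\le k$. By \eqref{e:basic} and the induction hypothesis, we may assume that
\begin{equation}\label{e:ih}
|T_j(A')|_*\prec s+\Lambda\delta\qquad\text{for }0\le j<l\text{ and all unions of groups }A'.
\end{equation}
Write $T_l(A)=F_1+F_2$, where
\[
F_1=\sum_{G\subseteq A}\Delta_G\{T_{l-1}(A)-T_{l-1}(A\setminus G)\},\qquad
F_2=\sum_{G\subseteq A}\Delta_GT_{l-1}(A\setminus G).
\]

\emph{Step 3: control of $F_1$.} Telescoping gives
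\[
T_{l-1}(A)-T_{l-1}(A\setminus G)=\Delta_A^{l-1}z_G+\sum_{j=0}^{l-2}\Delta_A^{l-2-j}\Delta_GT_j(A\setminus G).
\]
Use $|\cdot|_*\le\zeta\|\cdot\|$ together with \eqref{e:basic}, \eqref{e:one} and \eqref{e:ih}. Since $\rho\le1$ and $\Lambda\rho^2\lesssim1$,
\[
|T_{l-1}(A)-T_{l-1}(A\setminus G)|_*\prec\lambda+\rho^2(s+\Lambda\delta)\lesssim\delta .
\]
There are at most $n$ groups, so \eqref{e:emp} and \eqref{e:sum} give $|F_1|_*\prec\Lambda\delta$.

\emph{Step 4: control of $F_2$.} Form $A_\pi$ by retaining each group of $A$ independently with probability $\pi$, independently of the data. Let $E_\pi$ denote expectation over this selection only, and put
\[
\varphi(\pi)=\sum_{G\subseteq A}\Delta_G\,E_\pi[T_{l-1}(A_\pi\setminus G)].
\]
Each term in the expansion of $T_{l-1}$ involves at most $l$ groups. Hence $\varphi$ is a vector polynomial of degree at most $l$, and $\varphi(1)=F_2$. The event that $G$ is discarded has probability $1-\pi$ and is independent of $A_\pi\setminus G$. Therefore
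\[
(1-\pi)\varphi(\pi)=E_\pi\big[\Delta_{A\setminus A_\pi}T_{l-1}(A_\pi)\big].
\]
For each value $A'$ of $A_\pi$, the factors $\Delta_{A\setminus A'}$ and $T_{l-1}(A')$ are independent. Applying \eqref{e:fixed} conditionally, and then \eqref{e:ih}, gives
\[
|\Delta_{A\setminus A'}T_{l-1}(A')|_*\prec\rho(s+\Lambda\delta)\le2\Lambda\delta,
\]
uniformly in $A'$. By Minkowski's inequality, $|\varphi(\pi)|_*\prec\Lambda\delta/(1-\pi)$ for $\pi<1$. The $(l+1)$th finite difference of $\varphi$ vanishes, so
\[
\varphi(1)=\sum_{j=0}^l(-1)^{l-j}\binom{l+1}{j}\varphi\Big(\frac j{l+1}\Big).
\]
Thus $|F_2|_*\prec\Lambda\delta$, which completes the induction. Markov's inequality and Step 1 now give \eqref{e:power}.
\end{proof}

\subsection{Proofs for Section \ref{s:sieves}}

\begin{proof}[Proof of Lemma \ref{l:sieves}]
(a) Let $\psi=(\psi_1,\dots,\psi_K)'$ be the $L^2$-normalized B-splines or scaling functions. We use their standard properties. Each $\psi_k$ is $O(\sqrt K)$ and has support of diameter $O(K^{-1/d})$. A cube of side $K^{-1/d}$ meets $O(1)$ supports. The eigenvalues of $\Gamma=E[\psi(X_1)\psi(X_1)']$ are bounded away from zero and infinity.

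Take $b=\Gamma^{-1/2}\psi$. Since $\psi(x)$ has $O(1)$ nonzero entries, $\zeta^2\lesssim K$ and Assumption \ref{a:net} holds. In the series $\Gamma^{-1}=\|\Gamma\|^{-1}\sum_{m\ge0}(I-\Gamma/\|\Gamma\|)^m$, each row of the $m$th power has $O((m+1)^d)$ nonzero entries. These are bounded by $\vartheta^m$ for a fixed $\vartheta<1$. So $\|\Gamma^{-1}\|_{\ell^\infty}\lesssim1$; compare \cite{DMS}. As $E|\psi_k(X_1)|\lesssim K^{-1/2}$, we get $\Lambda\lesssim1$.

Let $g=b'\theta=\psi'c$. Then $c=\Gamma^{-1}E[\psi(X_1)g(X_1)]$, so $\|c\|_{\ell^\infty}\lesssim K^{-1/2}|\theta|_*$. With $\widehat\Gamma$ the empirical Gram matrix of $\psi$, we have $b'\Delta\theta=\psi'\Gamma^{-1}(\widehat\Gamma-\Gamma)c$. Each row of $\widehat\Gamma-\Gamma=\Gamma^{1/2}\Delta\Gamma^{1/2}$ has $O(1)$ nonzero entries, each of size $O(\|\Delta\|)$. The last assertion of (a) follows.

(b) Members of the sieve satisfy $\|g\|_\infty^2\le K\int_\cD g^2$, so $\zeta^2\le K/\inf_\cD f$. Bernstein's derivative inequality gives Assumption \ref{a:net}. Let $Q=\{-J,\dots,J\}^d$, and let $P$ be the Fourier projection onto $Q$. By the classical bound for Dirichlet kernels, the Fourier projection onto any box in $Q$ has sup norm $O((\log K)^d)$. This settles the case of constant $f$.

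Now let $f$ have smoothness $\mu>2d$. By Jackson's theorem there is a real trigonometric polynomial $\phi$ of degree $m$ with $\|f-\phi\|_\infty\lesssim m^{-\mu}$. For large $m$ there are constants $C_0$ and $\vartheta<1$, independent of $m$, such that $v=1-\phi/C_0$ takes values in $[0,\vartheta]$. Identify functions with multiplication operators, and take inverses on the range of $P$. Then
\[
(P\phi P)^{-1}P=C_0^{-1}\sum_{k\ge0}(Pv)^kP .
\]
The $k$th operator sends the character $e_\omega$ to $\sum_jt_j(\omega)e_{\omega+j}$, where $\|j\|_{\ell^\infty}\le km$. Its $L^2$ norm is at most $\vartheta^k$, so $|t_j(\omega)|\le\vartheta^k$.

The coefficient $t_j(\omega)$ vanishes off $Q$. It depends on $\omega$ only through the indicators $1\{\omega+j'\in Q\}$ with $\|j'\|_{\ell^\infty}\le km$. It is therefore constant on each of $O((km+1)^d)$ boxes that partition $Q$. Summing over these boxes, over $j$ and over $k$ gives
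\[
\|(P\phi P)^{-1}P\|_\infty\le M:=C_1m^{2d}(\log K)^d .
\]
Take $m$ to be a large multiple of $(\log K)^{d/(\mu-2d)}$, so that $M\|f-\phi\|_\infty\le1/2$. If $g=P_Kh$, the normal equations give $P(\phi g)=P(fh+(\phi-f)g)$. Hence $\|g\|_\infty\le2M\|f\|_\infty\|h\|_\infty$, as required.

(c) Both $\zeta$ and $\Lambda$ multiply under tensor products. It suffices to treat polynomials of degree less than $J$ under the uniform law on $[-1,1]$. Write $x=\cos\xi$ and $y=\cos\xi'$ with $\xi,\xi'\in[0,\pi]$, and put $w(x)=(1+J\sin\xi)^{-1/2}$. The Legendre polynomials $L_k$ satisfy
\[
|L_k(x)|\lesssim(1+k\sin\xi)^{-1/2},\qquad|L_J'(x)|\lesssim J^2(1+J\sin\xi)^{-3/2},
\]
by \cite[Theorem 7.32.2]{Szego}. Thus $\|b(x)\|^2=\sum_{k<J}(2k+1)L_k(x)^2\lesssim J^2w(x)^2$, and $\zeta\lesssim J$. The map $b/w$ is Lipschitz in $\xi$ with a polynomial constant, which gives Assumption \ref{a:net}.

We rewrite the kernel following Pollard \cite{Pollard}. Put $M(x)=(1-x^2)L_J'(x)/J$. Then $L_{J-1}(x)=xL_J(x)+M(x)$ and $|M(x)|\lesssim w(x)\sin\xi$. The Christoffel--Darboux formula becomes
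\[
\cK(x,y)=J\Big\{\frac{L_J(x)M(y)-M(x)L_J(y)}{x-y}-L_J(x)L_J(y)\Big\}.
\]
We have $(\sin\xi+\sin\xi')/|x-y|=\cot(|\xi-\xi'|/2)$. Together with $|\cK(x,y)|\le\|b(x)\|\|b(y)\|$, this gives
\[
|\cK(x,y)|\lesssim Jw(x)w(y)\min\{J,|\xi-\xi'|^{-1}\}.
\]
Since $Jw(y)^2\sin\xi'\le1$, we conclude that $\Lambda\lesssim\sup_\xi\int_0^\pi\min\{J,|\xi-\xi'|^{-1}\}\,d\xi'\lesssim\log J$.
\end{proof}

\end{document}
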